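# A conditional gradient-type method with the optimal O(1/k) rate for pseudoconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we minimize $m$ smooth objectives over a compact convex set that is accessible only through linear minimization. The objectives are assumed to be pseudoconvex, with Lipschitz gradients, on a known neighborhood of the set, where they may be evaluated. We propose a deterministic method that finds a feasible point which is no worse than the starting point in any objective and whose merit function value is at most $\varepsilon$. Given upper estimates of the problem constants, it uses $O(1/\varepsilon)$ evaluations of the objectives and their gradients and $O(\ln(2m)/\varepsilon)$ linear minimizations, apart from additive terms that are polynomial in $m$ and logarithmic in $1/\varepsilon$. The bounds do not depend on the dimension, and they need no quantitative substitute for convexity. For every fixed $m$, both are optimal for deterministic methods in high dimension.

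## 1 Introduction

Criteria such as risk per unit of return or cost per unit of output are ratios. They are seldom convex, but they are often pseudoconvex [18]. When several of them must be optimized together, weighted sums are unreliable: a sum of pseudoconvex functions can have spurious local minima, and its global minimizers can miss parts of the Pareto front. Descent methods [6], which work with the objectives separately, are a natural alternative.

The conditional gradient (Frank–Wolfe) method [7] was extended to several objectives in [2, 3]. Gebrie and Fukuda [10] gave an adaptive version based on normalized descent directions. For convex composite objectives, they proved the rate $O(1/k)$ for the merit function of [23], and an $O(1/\mu^2)$ bound for finding a $\mu$-approximate Pareto critical point. These methods solve a min-max subproblem at each iteration. If only linear minimization is available, one can solve that subproblem by an inner cutting-plane method [25], or use methods for convex max-type problems that make $O(1/\varepsilon^2)$ calls [5].

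The normalized directions of [10] come from Gabidullina [8], who designed them for pseudoconvex functions. However, the known $O(1/k)$ analyses of such methods use an additional inequality of the form
$$\vartheta\,\big(f(x)-f(x^*)\big)\le\langle\nabla f(x),x-x^*\rangle ,$$
and their bounds blow up as $\vartheta\to0$; see [9, Theorem 3.4] and [19]. Pseudoconvexity gives no lower bound on $\vartheta$, because the function may be almost flat far from its minimum. Without this inequality, normalized gradient methods take $O(1/\varepsilon^2)$ steps and use projections [16, 21]. This improves to $O(1/\varepsilon)$ for one smooth unconstrained objective [13].

Here, we show that the $O(1/k)$ rate, with $k$ counting oracle calls, needs neither convexity nor this inequality. Suppose that the objectives are smooth and pseudoconvex on a known neighborhood of the feasible set (Assumption 1). Our main result, Theorem 2, reaches merit value $\varepsilon$ with $O(1/\varepsilon)$ evaluations and $O(\ln(2m)/\varepsilon)$ linear minimizations, up to lower-order terms. The leading terms contain no factor $\ln(1/\varepsilon)$. To our knowledge, this is new even for $m=1$. Unlike [10], we do not allow nonsmooth terms, we evaluate the objectives at infeasible points, and we require upper estimates of the constants.

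The method pairs a feasible point with infeasible points that have good objective values, and then removes the residuals between them. Shrinking the residuals geometrically would cost a factor $\ln(1/\varepsilon)$. We instead try to cancel them exactly, in batches of increasing size. The main observation is that a failed cancellation reveals the direction of the gradient at an unknown solution, more accurately as the batches grow. Each objective fails at most once per batch size, so the discarded work forms a geometric series.

Several ingredients have earlier sources. The use of a ball inside a sublevel set follows [13, 21]. Our rank-one updates are space dilations [22], analyzed by a determinant argument as in [4, 12]. Cutting in the dual space to recover a convex combination goes back to [11], and a second, infeasible sequence is used in [1, 24]. Averaging nearly orthogonal errors is the idea behind greedy approximation [15].

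Section 2 states the problem. Section 3 develops the geometric tools, Section 4 presents the algorithm, and Section 5 proves its complexity. Section 6 gives matching lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\mathbf 1=(1,\dots,1)^\top$, and $\preceq$ for the componentwise order. For a positive definite matrix $\Sigma$, let $\|c\|_\Sigma=(c^\top\Sigma c)^{1/2}$, and let $\operatorname{dist}_\Sigma$ be the corresponding distance. From now on, the constants in $O(\cdot)$ are absolute.

A differentiable function $f$ is *pseudoconvex* on a convex set if, for all $x,y$ in that set,
$$f(y)<f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle<0 .$$
Its sublevel sets are then convex [18]. An example is a smooth convex function divided by a positive affine function.

Consider the problem
$$\min\ \mathcal F(x):=(f_1(x),\dots,f_m(x))\quad\text{s.t. } x\in\Omega, \tag{1}$$
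where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex. The following is assumed throughout.

**Assumption 1.**

- **(A1)** $\Omega+r_0\mathbb B\subset X$, where $r_0>0$ and $X$ is a known compact convex set, of diameter at most $D$, onto which we can project.
- **(A2)** Each $f_i$ is differentiable and pseudoconvex on $X+r_0\mathbb B$. On this set, $\nabla f_i$ is $L$-Lipschitz and $\|\nabla f_i\|\le G$.

The method is given $x_0\in\Omega$, the data in (A1), and any positive number
$$\Gamma\ge D^2\max\{L,\ 4G/r_0\}.$$
If the objectives are pseudoconvex on $\mathbb R^n$ and $\Omega$ has diameter $D_\Omega>0$, we can take $X=x_0+2D_\Omega\mathbb B$, $r_0=D_\Omega$ and $\Gamma=O(LD_\Omega^2+GD_\Omega)$.

We count two operations.

- A *linear minimization* returns a minimizer of a given linear function over $\Omega$. This is our only access to $\Omega$.
- An *evaluation* returns one value and one gradient of each $f_i$, possibly at a different point for each $i$.

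Computations with explicit data are exact and are not counted.

A point $x\in\Omega$ is *weakly Pareto optimal* if no feasible point is strictly better in every objective. The merit function
$$u_0(x):=\max_{y\in\Omega}\ \min_{i}\ \big(f_i(x)-f_i(y)\big)$$
is continuous and nonnegative on $\Omega$, and it vanishes exactly at such points [23]. By its definition,
$$\mathcal F(x')\preceq\mathcal F(x)-\delta\mathbf 1\ \Longrightarrow\ u_0(x')\le u_0(x)-\delta. \tag{2}$$

A vector $b\in\mathbb R^m$ is *attainable* if $\mathcal F(x^*)\preceq b$ for some $x^*\in\Omega$.

## 3 Normalized Directions and Dilated Cuts

Fix a target $b\in\mathbb R^m$ and an integer $N\ge 6D/r_0$, and put $r:=1/N$. In this section and the next, we rescale the variables and the objectives so that $D=\Gamma=1$. Then
$$L\le1,\qquad G\le r_0/4\le1/8,\qquad r\le r_0/6\le 1/12 .$$
Whenever $b$ is attainable, we fix a point $x^*$ that attains it and write $g_i:=\nabla f_i(x^*)$. The algorithm knows neither $x^*$ nor $g_i$.

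For $0\le\lambda\le3r$, define the convex sets
$$S_i(\lambda):=\{x\in X+\lambda\mathbb B:\ f_i(x)\le b_i+4r^2+\lambda r\},$$
which increase with $\lambda$. For $x\notin S_i(\lambda)$, the *separator* at $x$ is $c=x-\operatorname{proj}_X(x)$ if $x\notin X+\lambda\mathbb B$, and $c=\nabla f_i(x)$ otherwise. It satisfies
$$\langle c,x-u\rangle>0\quad\text{for all }u\in S_i(\lambda). \tag{3}$$

The $\frac12$-normalized descent directions of $f_i$ at $w$, in the sense of [8, 10], are the nonzero vectors $e$ with $\langle\nabla f_i(w),e\rangle+\frac12\|e\|^2\le0$. We use two variants with a tolerance. The first is
$$E_i(w,\rho):=\{e:\ \|e\|\le\rho,\ |\langle\nabla f_i(w),e\rangle|\le\rho^2/2\}.$$

**Lemma 1.** Let $w\in S_i(\lambda)$, $0<\rho\le r$ and $\lambda+\rho\le3r$. Then the following statements hold.

**(a)** $w+E_i(w,\rho)\subset S_i(\lambda+\rho)$.

**(b)** For every $c$,
$$\max_{e\in E_i(w,\rho)}\langle c,e\rangle\ge\max\{\rho\operatorname{dist}(c,\mathbb R\nabla f_i(w)),\ \rho^2\|c\|\}.$$

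*Proof.* For $e\in E_i(w,\rho)$, the descent lemma gives $f_i(w+e)\le f_i(w)+\rho^2\le f_i(w)+\rho r$. This proves (a). The set $E_i(w,\rho)$ contains both $\rho\mathbb B\cap\nabla f_i(w)^\perp$ and $\rho^2\mathbb B$, which proves (b). ∎

The second variant is a ball, which may be much larger.

**Lemma 2.** Let $b$ be attainable, and define
$$B_i:=\{e:\ \langle g_i,e\rangle+\tfrac12\|e\|^2\le4r^2\},\qquad h_i(c):=\max_{e\in B_i}\langle c,e\rangle .$$

**(a)** $x^*+B_i\subset S_i(0)$.

**(b)** If $\|\xi\|\le r$ and $\langle g_i,\xi\rangle\le r^2$, then $\xi+E_i(x^*,r)\subset B_i$.

**(c)** Every $c\ne0$ has a positive multiple $\bar c$ with $\frac12\|\bar c-g_i\|^2\le h_i(\bar c)$.

*Proof.* The set $B_i$ is the ball with center $-g_i$ and radius $R=(\|g_i\|^2+8r^2)^{1/2}$. Its elements have norm at most $2G+\sqrt8\,r\le r_0$. Hence $x^*+B_i\subset X$, and the descent lemma gives (a).

For $e\in E_i(x^*,r)$, we have
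$$\langle g_i,\xi+e\rangle+\tfrac12\|\xi+e\|^2\le r^2+\tfrac12r^2+2r^2,$$
which proves (b).

For (c), choose the multiple with $\|\bar c\|=R$. Then $h_i(\bar c)=R^2-\langle g_i,\bar c\rangle=\frac12\|\bar c-g_i\|^2+4r^2$. ∎

By Lemma 1, an intersection of $m$ slightly enlarged sublevel sets is thin in at most $m$ directions. The next process finds a point in such a set without knowing these directions.

**Definition 1.** A *dilation process* with integer parameter $K\ge1$ has a center $z$ and a positive definite matrix $\Sigma$. To *cut* it with a vector $c\ne0$, multiply $c$ by a positive number so that $\|c\|_\Sigma=1$, and set
$$z_+=z-\tfrac12\Sigma c,\qquad \Sigma_+^{-1}=\Sigma^{-1}+\frac{cc^\top}{2K}.$$

**Lemma 3.** Let $c_0,\dots,c_{T-1}$ be the normalized cuts of a dilation process with states $(z_t,\Sigma_t)$. Let $z^*\in\mathbb R^n$ and $\kappa,q\ge1$, and let $U$ be a subspace of dimension at most $q$. Suppose that
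$$\|z_0-z^*\|_{\Sigma_0^{-1}}\le K/2,\qquad K\ge12q\ln(9\kappa^2K^5). \tag{4}$$
Suppose also that there are numbers $\beta_t\ge0$ with $\sum_{t<T}\beta_t\le K^2/8$ and
$$\alpha_t:=\langle c_t,z_t-z^*\rangle+\beta_t\ \ge\ \max\{\operatorname{dist}_{\Sigma_0}(c_t,U),\ \|c_t\|_{\Sigma_0}/\kappa\}. \tag{5}$$
Then
$$T<4K^2,\qquad\sum_{t<T}\alpha_t\le\tfrac32K^2,\qquad\|z_T-z^*\|_{\Sigma_T^{-1}}\le K .$$

*Proof.* After a linear change of variables, we may assume that $\Sigma_0=I$. Put $\Phi_t=\|z_t-z^*\|^2_{\Sigma_t^{-1}}$ and $s_t=\langle c_t,z_t-z^*\rangle$. Call cut $t$ *shallow* if $\alpha_t<1/2$. Direct expansion gives
$$\Phi_{t+1}-\Phi_t=-s_t+\frac14+\frac{(s_t-1/2)^2}{2K}.$$
Suppose that $\Phi_t\le K^2$, so that $|s_t|\le K$. The right side is at most $-s_t/2$ if $s_t\ge1/2$, and at most $3/4-2s_t$ otherwise. Substituting $s_t=\alpha_t-\beta_t$, we obtain in both cases
$$\Phi_{t+1}-\Phi_t\le-\frac{\alpha_t}2+2\beta_t+\begin{cases}3/4,&\text{if cut $t$ is shallow},\\0,&\text{otherwise}.\end{cases} \tag{6}$$

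Let $\Delta_t$ be the determinant of the quadratic form $\Sigma_t$ restricted to $U$, so that $\Delta_0=1$. Since $\Sigma_{t+1}=\Sigma_t-\Sigma_tc_tc_t^\top\Sigma_t/(2K+1)$, we have
$$\frac{\Delta_{t+1}}{\Delta_t}=1-\frac{1-\operatorname{dist}_{\Sigma_t}(c_t,U)^2}{2K+1}\le1 .$$
The matrices $\Sigma_t$ decrease. A shallow cut therefore has $\operatorname{dist}_{\Sigma_t}(c_t,U)<1/2$, and its ratio is at most $1-1/(4K)$.

We now use induction on $t\le\min\{T,4K^2\}$. Assume that $\Phi_k\le K^2$ for $k<t$. Then
$$\|c_k\|\le\kappa\alpha_k\le\kappa(K+K^2/8)\le2\kappa K^2\qquad(k<t).$$
So the eigenvalues of $\Sigma_t^{-1}$ are at most $1+2t\kappa^2K^3\le9\kappa^2K^5$, and $\Delta_t\ge(9\kappa^2K^5)^{-q}$. By (4), the number of shallow cuts before time $t$ is at most $4Kq\ln(9\kappa^2K^5)\le K^2/3$. Summing (6) yields
$$0\le\Phi_t\le\frac34K^2-\frac12\sum_{k<t}\alpha_k .$$
This completes the induction and bounds the sum by $\frac32K^2$. In particular, at most $3K^2$ of these cuts are not shallow. Hence $t\le3K^2+K^2/3<4K^2$, which forces $T<4K^2$. ∎

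## 4 The Proposed Algorithm and Its Properties

Let $J$ be the least nonnegative integer with $(2^Jm)^3\ge N$, and set
$$p_j:=2^{J-j}m,\qquad Q:=13+\lceil4\log_2m\rceil,\qquad q:=m(J+Q+1),\qquad\kappa:=6N^2 .$$
These choices give
$$p_0^3\ge N,\qquad p_J=m,\qquad p_j<N^{1/3}\ \ (1\le j\le J),\qquad\sum_{j=1}^J\frac m{p_j}\le2. \tag{7}$$
For $\tau>0$, let $K(\tau)$ be the least integer $K\ge12/\tau$ that satisfies the second inequality in (4). Then
$$12\le K(\tau)=O\big(1/\tau+m\ln^2(mN)\big). \tag{8}$$

A *primal process of radius* $\sigma\in(0,1]$ is a dilation process with $z_0=x_0$, $\Sigma_0=(\sigma/4)^2I$ and $K=K(\sigma)$. We denote its center by $w$. With $z^*=x^*$, condition (4) holds, and (5) becomes
$$\langle c,w-x^*\rangle+\beta\ \ge\ \frac\sigma4\max\{\operatorname{dist}(c,U),\ \|c\|/\kappa\}. \tag{9}$$

The computation for the target $b$ *aborts* if a primal process makes $4K^2$ cuts or if a separator is zero. By (3), a separator cannot be zero when $b$ is attainable.

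### 4.1 Matching a feasible point with an infeasible one

The first procedure takes a primal process $\mathcal P$, a number $\tau\ge r/2$, and a set $A$ of at most $q$ vectors of norm at most $N^2$. It also takes a convex set
$$C=\{x:\ \pi_i(x)\in S_i(\lambda)\ \text{for all } i\},$$
where each $\pi_i$ is a positive multiple of the identity plus a constant vector. Testing $w\in C$ costs at most one evaluation, and the test is not repeated while $w$ is unchanged.

---

**Procedure MATCH**$(C,\mathcal P,\tau,A)$

Let $Y=\operatorname{conv}(A\cup(-A)\cup\tau^{-1}\mathbb B)$, and let $\Pi$ be the orthogonal projector onto $\operatorname{span}A$. Start a *dual* dilation process with center $y=0$, matrix $\Sigma_0=\frac1{36}(I-\Pi)+N^4\Pi$ and parameter $K(\tau)$.

**STEP 1.** While $\operatorname{dist}(y,Y)>1$, cut the dual process with $y-\operatorname{proj}_Y(y)$. Then compute $v\in\arg\min_{x\in\Omega}\langle y,x\rangle$.

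**STEP 2.** While one of the following cases applies, cut $\mathcal P$ according to the first such case.

- (i) If $\|w-x_0\|>2$, use $w-x_0$.
- (ii) If $\pi_i(w)\notin S_i(\lambda)$ for some $i$, use the separator at $\pi_i(w)$.
- (iii) If $\langle y,v-w\rangle>1/2$, use $-y$.

**STEP 3.** Record $(v,w)$. If a convex combination $(\bar v,\bar w)$ of the pairs recorded in this call satisfies
$$\|\bar v-\bar w\|\le\tau,\qquad|\langle a,\bar v-\bar w\rangle|\le1\quad(a\in A), \tag{10}$$
return it. Otherwise, cut the dual process with $w-v$ and go to STEP 1.

---

**Lemma 4.** **(a)** MATCH ends after at most $4K(\tau)^2$ linear minimizations. A returned pair lies in $\Omega\times C$.

Suppose moreover that $b$ is attainable, that $\mathcal P$ has radius $\sigma\le\tau$, and that $U$ is a subspace with $\operatorname{dist}(a,U)\le1/\sigma$ for all $a\in A$.

**(b)** Cuts of types (i) and (iii) satisfy (9) with $\beta=0$.

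**(c)** So do cuts of type (ii), provided that $\sigma\le r$ and, for every $i$, we have $g_i\in U$ and $\pi_i(x)=x+\xi_i$ with $\|\xi_i\|\le r$ and $\langle g_i,\xi_i\rangle\le r^2$.

*Proof.* When $\beta=0$, conditions (5) and (9) are positively homogeneous in $c$. We may thus check them before normalization.

(a) Condition (10) says that $\max_{y'\in Y}\langle y',\bar v-\bar w\rangle\le1$. Consider the run just after any dual cut. No convex combination of the recorded pairs satisfies (10). By the minimax theorem, some $\hat y\in Y$ has $\langle\hat y,v-w\rangle>1$ for all recorded pairs.

We apply Lemma 3 to the dual process, with $z^*=\hat y$ and the subspace $\operatorname{span}A$. We have $\|\hat y\|_{\Sigma_0^{-1}}\le\max\{1,6/\tau\}\le K(\tau)/2$, and the right side of (5) is at most $\|c\|/6$. A cut in STEP 1 has $\langle c,y-\hat y\rangle\ge\|c\|^2\ge\|c\|$. A cut in STEP 3 has $\|c\|\le3$ and
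$$\langle c,y-\hat y\rangle=\langle\hat y,v-w\rangle-\langle y,v-w\rangle>\tfrac12\ge\|c\|/6 .$$
So there are fewer than $4K(\tau)^2$ dual cuts. Every linear minimization except the last is followed by one. The returned pair lies in $\Omega\times C$ by convexity.

(b) For type (i), $\langle c,w-x^*\rangle\ge\|c\|(\|c\|-1)\ge\|c\|$. For type (iii), the choice of $v$ gives
$$\langle-y,w-x^*\rangle\ge\langle y,v-w\rangle>\tfrac12.$$
Since $y\in Y+\mathbb B$, we also have $\operatorname{dist}(y,U)\le2/\sigma$ and $\|y\|\le N^2+1$. These bounds imply (9).

(c) By Lemma 2, $x^*+\xi_i+E_i(x^*,r)\subset S_i(0)$. Hence (3) and Lemma 1(b) give $\langle c,w-x^*\rangle\ge\max\{r\operatorname{dist}(c,U),\,r^2\|c\|\}$, which implies (9). ∎

### 4.2 Cancelling a residual

**Definition 2.** A *configuration with slack* $\lambda$ is a tuple $(v,w_1,\dots,w_m)$ with $v\in\Omega$ and $w_i\in S_i(\lambda)$ for all $i$. Its *residuals* are $d_i:=v-w_i$.

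If all residuals vanish, then $v$ nearly attains $b$. The next procedure tries to make the residual $d_l$ vanish. It takes a configuration with slack $\lambda$ and a number $p\in[1,N]$ with $\lambda+r/p\le3r$.

---

**Procedure CANCEL**$(l,p)$

**STEP 1.** Put $s=p^{-2}$, $\rho=r/p$, $\xi_l=(2-s)d_l/s$, and $\xi_i=0$ for $i\ne l$. Define
$$\pi_i(x)=(1-s)w_i+s(x+\xi_i),\qquad C=\{x:\ \pi_i(x)\in S_i(\lambda+\rho)\ \text{for all } i\}.$$

**STEP 2.** Start a new primal process $\mathcal P$ of radius $pr$, and run
$$\mathrm{MATCH}\big(C,\ \mathcal P,\ pr,\ \{2N^2\nabla f_i(w_i)\}_{i=1}^m\big).$$
Give a normalized cut $c$ of $\mathcal P$ the *charge* $\beta=\max\{0,\langle c,\xi_l\rangle\}$ if it is of type (ii) with index $l$, and $\beta=0$ otherwise.

If the next cut would raise the total charge above $K(pr)^2/8$, stop and *reject*. In that case, return the sum $\nu$ of the normalized cuts with positive charge, including this last one.

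**STEP 3.** If MATCH returns $(\bar v,\bar w)$, return
$$v^+=\Big(1-\frac s2\Big)v+\frac s2\bar v,\qquad w_i^+=\frac12\big(w_i+s(\bar v-\bar w)\big)+\frac12\pi_i(\bar w).$$

---

**Lemma 5.** **(a)** STEP 3 returns a configuration with slack $\lambda+r/p$. Its residuals are $d_l^+=0$ and $d_i^+=(1-s/2)d_i$ for $i\ne l$.

**(b)** If $b$ is attainable, CANCEL does not abort. If it rejects, then $\nu$ has a positive multiple $\bar\nu$ with
$$\|\bar\nu-g_l\|^2\le34\,\langle\bar\nu,\xi_l\rangle. \tag{11}$$

*Proof.* (a) By (10), $s(\bar v-\bar w)\in E_i(w_i,\rho)$. By Lemma 1(a), $w_i^+$ is therefore the midpoint of two points of $S_i(\lambda+\rho)$. Expanding gives $w_i^+=(1-\frac s2)w_i+\frac s2\bar v+\frac s2\xi_i$, and the residuals follow.

(b) Write $K=K(pr)$ and $u_i=(1-s)w_i+sx^*\in S_i(\lambda)$. Let $U$ be spanned by the $2m\le q$ vectors $\nabla f_i(u_i)$ and $\nabla f_i(w_i)$.

The set $S_i(\lambda+\rho)$ contains $u_i+E_i(u_i,\rho)$ by Lemma 1(a). It contains $u_i+sB_i$ by Lemma 2(a) and convexity. Also, $\pi_i(w)-u_i=s(w-x^*+\xi_i)$. By (3) and Lemma 1(b), a cut of type (ii) with index $i$ satisfies
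$$\langle c,w-x^*\rangle+\beta\ \ge\ \langle c,w-x^*+\xi_i\rangle\ \ge\ \max\{pr\operatorname{dist}(c,U),\ r^2\|c\|,\ h_i(c)\}. \tag{12}$$
This implies (9), and the other cuts satisfy (9) by Lemma 4(b). The cuts that are performed have total charge at most $K^2/8$. Thus Lemma 3 applies, and there is no abort.

Suppose that the cut $c_T$ causes a rejection. Then $\langle\nu,\xi_l\rangle=\sum_{t\le T}\beta_t>K^2/8$. The last conclusion of Lemma 3 gives $\langle c_T,w-x^*\rangle\le K$. Since $h_l$ is sublinear and every $\alpha_t$ is nonnegative, (12) yields
$$h_l(\nu)\le\sum_{t<T}\alpha_t+K+\beta_T\le2K^2+\beta_T\le17\langle\nu,\xi_l\rangle .$$
Now apply Lemma 2(c). ∎

### 4.3 Building a configuration

We combine the two procedures in a binary recursion. For each objective, we keep a height $j_i$, initially $1$, and a vector $\nu_i$, initially $0$. Cancellation of $d_i$ is attempted at height $j_i$, and $\nu_i$ estimates the direction of $g_i$. All recursive calls share these variables and a single primal process $\mathcal P_0$ of radius $r$. Below, $W$ is a set of unit vectors.

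---

**Procedure BUILD**$(j,W)$

**STEP 1.** If $j=0$, put $A=\{N^2\nu_i\}_{i=1}^m\cup\{Nu:u\in W\}$, compute
$$(v,w)=\mathrm{MATCH}\Big(\bigcap_iS_i(0),\ \mathcal P_0,\ \sqrt{p_0}\,r,\ A\Big),$$
and return $(v,w,\dots,w)$ with slack $0$.

**STEP 2.** Call BUILD$(j-1,W)$. Let $W'$ consist of $W$ and the vectors $d_i/\|d_i\|$, for the nonzero residuals $d_i$ of the result. Call BUILD$(j-1,W')$. Average the two configurations, and give the average the larger of their slacks.

**STEP 3.** For each $l$ with $j_l=j$ in turn, apply CANCEL$(l,p_j)$ to the current configuration. On a rejection, set $\nu_l:=\nu/\|\nu\|$ and $j_l:=j+1$, discard the configuration, and go back to STEP 2. If there is no rejection, return the resulting configuration.

---

We always start from BUILD$(J,\emptyset)$, so $|W|\le mJ$. A *pass at height $j$* is one execution of STEP 1 if $j=0$, and one execution of STEPS 2–3 otherwise.

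**Lemma 6.** **(a)** There are at most $3p_j$ passes at height $j$.

**(b)** Consider a configuration that a pass at height $j$ returns or gives to CANCEL. Its slack is at most $\sum_{k=1}^jmr/p_k\le2r$. With the current vectors $\nu_i$, its residuals satisfy
$$\|d_i\|\le(\sqrt{p_j}+2)r,\qquad|\langle u,d_i\rangle|\le r\ \ (u\in W),\qquad|\langle\nu_i,d_i\rangle|\le r^2. \tag{13}$$

**(c)** A configuration returned at height $j$ has $d_i=0$ whenever $j_i\le j$ at the time of return.

*Proof.* (a) Each objective is rejected at most once at each height. The numbers $n_j$ of passes therefore satisfy $n_J\le m+1$ and $n_j\le2n_{j+1}+m$. This gives $n_j\le(2m+1)2^{J-j}\le3p_j$.

We prove (b) and (c) together by induction on $j$. For $j=0$, part (b) follows from (10), and (c) is vacuous. Let $j\ge1$. A pass makes at most $m$ cancellations, and each adds $r/p_j$ to the slack. This gives the bound on the slack.

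Let $d_i'$ and $d_i''$ be the residuals from the first and second recursive calls, and put $\omega=(\sqrt{p_{j-1}}+2)r$. By the choice of $W'$, we have $|\langle d_i',d_i''\rangle|\le r\omega$. Hence
$$\Big\|\frac{d_i'+d_i''}2\Big\|\le\Big(\frac{\omega^2+r\omega}2\Big)^{1/2}\le\frac{\omega+r/2}{\sqrt2}\le(\sqrt{p_j}+2)r .$$

Both residuals satisfy the second bound in (13), and $d_i''$ satisfies the third. So does $d_i'$ if $\nu_i$ did not change during the second call. If it did change, then $j_i\le j-1$ held when the first call returned, so $d_i'=0$ by (c). Thus the average satisfies (13). A successful cancellation multiplies each residual by a number in $[0,1]$, so it preserves (13).

Finally, if $j_i<j$ at the time of return, then $d_i'=d_i''=0$ by induction. If $j_i=j$, then $d_i$ was cancelled in STEP 3. This proves (c). ∎

The next lemma shows that the estimates $\nu_i$ become more accurate as the heights increase.

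**Lemma 7.** Let $b$ be attainable. Then BUILD$(J,\emptyset)$ does not abort, and at all times
$$\operatorname{dist}(g_i,\mathbb R\nu_i)\le2000\,p_{j_i-1}^3\,r\qquad(i=1,\dots,m). \tag{14}$$
The returned configuration satisfies
$$\|d_i\|\le3mr,\qquad\langle g_i,d_i\rangle\le6001\,m^4r^2. \tag{15}$$

*Proof.* By Lemma 5(b), no call to CANCEL aborts. Let $U$ be spanned by $g_1,\dots,g_m$ and all values taken by $\nu_1,\dots,\nu_m$ during the run. Then $\dim U\le m(J+1)\le q$. By Lemma 4(b) and (c), every cut of $\mathcal P_0$ satisfies (9) with $\beta=0$. By Lemma 3, $\mathcal P_0$ does not cause an abort either.

Initially, (14) holds because $\|g_i\|\le1\le p_0^3r$. Suppose that it holds just before objective $l$ is rejected at height $j=j_l$. Put $p=p_j$ and $\chi=p^3r$. Since $p_{j-1}=2p$, we have $\operatorname{dist}(g_l,\mathbb R\nu_l)\le16000\chi$.

Split $g_l$ into its components along and orthogonal to $\nu_l$. Then (13) gives
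$$\langle g_l,d_l\rangle\le\operatorname{dist}(g_l,\mathbb R\nu_l)\,\|d_l\|+r^2. \tag{16}$$
We have $\|d_l\|\le3pr$, and $\xi_l$ equals $d_l$ times a positive factor that is at most $2p^2$. Consequently,
$$\|\xi_l\|\le6\chi,\qquad\langle g_l,\xi_l\rangle\le96002\,\chi^2 .$$
By (11), the number $\delta=\|\bar\nu-g_l\|$ satisfies
$$\delta^2\le34\,(6\chi\delta+96002\,\chi^2).$$
This forces $\delta\le2000\chi$, which is (14) for the updated $\nu_l$ and $j_l$.

At the end, either $d_i=0$ or $j_i=J+1$. In the second case, (13), (14) and (16), with $p_J=m$, give (15). ∎

### 4.4 The complete method

The bounds in (15) exceed those required in Lemma 4(c) only by a polynomial in $m$. Therefore $Q=O(\ln(2m))$ further rounds, with doubling weights, are enough to remove all residuals.

---

**Procedure TARGET**$(b,N)$

**STEP 1.** Initialize $j_i$, $\nu_i$ and $\mathcal P_0$. Compute $(v^0,w_1^0,\dots,w_m^0)=\mathrm{BUILD}(J,\emptyset)$, and set
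$$\xi_i=\frac{v^0-w_i^0}{2^{Q+1}-2},\qquad C=\{x:\ x+\xi_i\in S_i(0)\ \text{for all } i\}.$$

**STEP 2.** Start one primal process $\mathcal P_1$ of radius $r/2$. For $k=1,\dots,Q$, compute
$$(v^k,w^k)=\mathrm{MATCH}\big(C,\ \mathcal P_1,\ r/2,\ \{4N^2\nabla f_i(w_i^{k-1})\}_{i=1}^m\big),$$
and set $w_i^k=w^k+\xi_i$.

**STEP 3.** Return $x=(2^{Q+1}-1)^{-1}\sum_{k=0}^Q2^kv^k$.

---

We now return to the original units, with the rescaling understood to take place inside TARGET.

---

**Algorithm 1.** Set $x:=x_0$ and $k:=1$.

**STEP 1.** Put $\varepsilon_k=4^{-k}\Gamma$ and $N_k=\max\{2^k,\lceil6D/r_0\rceil\}$.

**STEP 2.** Run TARGET$(\mathcal F(x)-8\varepsilon_k\mathbf 1,\ N_k)$. If it returns a point, replace $x$ by that point and repeat this step.

**STEP 3.** When TARGET aborts, set $x_k:=x$ and $k:=k+1$, and go to STEP 1.

---

**Remark 1.** Every iterate is a convex combination of $x_0$ and outputs of linear minimizations. The remaining work consists of rank-one updates, projections onto $X$, and the explicit second-order cone programs in MATCH.

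## 5 Convergence Analysis

We first treat an arbitrary target.

**Theorem 1.** Let Assumption 1 hold, let $b\in\mathbb R^m$, and let $N\ge6D/r_0$ be an integer. Then TARGET$(b,N)$ has one of two outcomes:

- it returns $x\in\Omega$ with $\mathcal F(x)\preceq b+7\Gamma N^{-2}\mathbf 1$; or
- it aborts, and $b$ is not attainable.

In both cases, it uses $O(Z)$ evaluations and $O(Z\ln(2m))$ linear minimizations, where $Z=N^2+m^2\ln^4(2m)$.

*Proof.* We work in the rescaled units.

*The returned point.* Put $e^k=v^k-w^k$ for $1\le k\le Q$, and $e^{Q+1}=0$. By (10), $2e^{k+1}\in E_i(w_i^k,r)$ for $0\le k\le Q$. Since $w_i^k\in S_i(2r)$, Lemma 1(a) gives $w_i^k+2e^{k+1}\in S_i(3r)$.

The definition of $\xi_i$ says that $v^0-w_i^0=\sum_{k=1}^Q2^k\xi_i$. Hence, for every $i$,
$$\sum_{k=0}^Q2^kv^k=w_i^0+\sum_{k=1}^Q2^k(w^k+\xi_i+e^k)=\sum_{k=0}^Q2^k\big(w_i^k+2e^{k+1}\big).$$
By convexity, $x\in\Omega\cap S_i(3r)$. Thus $f_i(x)\le b_i+7r^2$.

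*Attainable targets.* Let $b$ be attainable. By Lemma 7, STEP 1 is completed. Since $2^{Q+1}-2\ge8192\,m^4$, (15) gives $\|\xi_i\|\le r$ and $\langle g_i,\xi_i\rangle\le r^2$.

Let $U$ be spanned by the $g_i$ and all gradients $\nabla f_i(w_i^{k-1})$ used in STEP 2. Then $\dim U\le m(Q+1)\le q$. By Lemma 4(b) and (c), all cuts of $\mathcal P_1$ satisfy (9) with $\beta=0$. By Lemma 3, there is no abort.

*The cost.* This part does not use attainability. Put $\Lambda=m^2\ln^4(mN)$. Considering the cases $N\le m^2$ and $N>m^2$ separately shows that $\Lambda=O(Z)$.

By (8), a call to MATCH with tolerance $\tau$ uses $O(\tau^{-2}+\Lambda)$ linear minimizations. A primal process of radius $\sigma$ uses $O(\sigma^{-2}+\Lambda)$ evaluations over its whole lifetime. So $\mathcal P_0$ and $\mathcal P_1$ use $O(Z)$ evaluations. STEP 2 uses $Q$ further evaluations and $O(QZ)$ linear minimizations.

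If $J=0$, then BUILD makes a single call to MATCH, and the bounds follow. Let $J\ge1$, so that $m<N^{1/3}$ and $p_0<2N^{1/3}$ by (7). By Lemma 6(a), the passes at height $0$ use
$$O\big(p_0\,(N^2/p_0+\Lambda)\big)=O(N^2+p_0\Lambda)$$
linear minimizations. At height $j\ge1$, there are at most $3mp_j$ calls to CANCEL. Their total cost, in either operation, is
$$O\Big(\sum_{j=1}^Jmp_j\Big(\frac{N^2}{p_j^2}+\Lambda\Big)\Big)=O(N^2+mp_0\Lambda),$$
where we used (7). Finally, $mp_0\Lambda=O(N^{4/3}\ln^4N)=O(N^2)$. ∎

Theorem 1 applies to every point $b$ of the Pareto front, including those that minimize no weighted sum. The following is our main result.

**Theorem 2 (Rate of convergence).** Let Assumption 1 hold, let $\{x_k\}$ be generated by Algorithm 1, and put $M=(D/r_0)^2+m^2\ln^4(2m)$.

**(a)** For all $k\ge1$, we have $x_k\in\Omega$, $\mathcal F(x_k)\preceq\mathcal F(x_{k-1})$ and $u_0(x_k)\le8\Gamma4^{-k}$. Every limit point of $\{x_k\}$ is weakly Pareto optimal for (1).

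**(b)** For $0<\varepsilon\le\Gamma$, the algorithm produces an iterate with $u_0(x_k)\le\varepsilon$ within
$$O\Big(\frac\Gamma\varepsilon+M\ln\frac{2\Gamma}\varepsilon\Big)\quad\text{evaluations}$$
and
$$O\Big(\Big(\frac\Gamma\varepsilon+M\ln\frac{2\Gamma}\varepsilon\Big)\ln(2m)\Big)\quad\text{linear minimizations}.$$

*Proof.* By Theorem 1, a point $x'$ returned in stage $k$ satisfies $\mathcal F(x')\preceq\mathcal F(x)-\varepsilon_k\mathbf 1$. By (2), each return lowers $u_0$ by at least $\varepsilon_k$, so the stage ends. When it ends, $\mathcal F(x_k)-8\varepsilon_k\mathbf 1$ is not attainable, which means that $u_0(x_k)<8\varepsilon_k$. Together with the continuity of $u_0$, this proves (a).

Since $u_0(x_0)\le GD\le\Gamma$, every stage $k$ starts with $u_0\le32\varepsilon_k$. It therefore calls TARGET at most $33$ times. Stages $1,\dots,k$ use $O(4^k+kM)$ evaluations and $O((4^k+kM)\ln(2m))$ linear minimizations. Taking the first $k$ with $8\Gamma4^{-k}\le\varepsilon$ proves (b). ∎

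As in [10], a point $x\in\Omega$ is *$\mu$-approximate Pareto critical* if
$$\theta(x):=\min_{y\in\Omega}\max_i\langle\nabla f_i(x),y-x\rangle\ge-\mu. \tag{17}$$
Such a point can be found at a cost whose leading term is of order $1/\mu$.

**Corollary 1.** Let Assumption 1 hold and let $0<\mu\le\Gamma$. Suppose that the min-max subproblem in (17) can also be solved. Then a $\mu$-approximate Pareto critical point $x$ with $\mathcal F(x)\preceq\mathcal F(x_0)$ is obtained at the cost in Theorem 2(b) for $\varepsilon=\mu$, plus at most $2\Gamma/\mu+1$ evaluations and subproblems.

*Proof.* Start from an iterate with $u_0(x)\le\mu$. While $\theta(x)<-\mu$, take a minimizer $y$ in (17) and replace $x$ by $x+(\mu/\Gamma)(y-x)$. By the descent lemma, every objective decreases by at least $\mu^2/(2\Gamma)$. By (2), this happens at most $2\Gamma/\mu$ times. ∎

## 6 Worst-Case Examples

We now show that the order $1/\varepsilon$ cannot be improved for either operation. Part (a) below adapts the resisting oracle of Nemirovski and Yudin [20]. Part (b) is the standard example of Jaggi [14] and Lan [17].

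**Theorem 3.** Let $m,T\ge1$. Consider the problems that satisfy Assumption 1 with $X=2\mathbb B$, $D=4$ and $r_0=L=G=1$. Take any deterministic method that always returns a feasible point.

**(a)** If it uses fewer than $T$ evaluations, then its output has $u_0\ge1/(256T)$ on some such problem of dimension $(m+1)T$.

**(b)** If it uses fewer than $T$ linear minimizations, then its output has $u_0\ge1/(12T)$ on some such problem of dimension $2T$.

*Proof.* In both parts, all objectives equal one function $f$.

(a) Take $\Omega=\mathbb B$, $\rho=1/(4\sqrt T)$ and $\delta=\rho/T$. For orthonormal vectors $a_1,\dots,a_T$, put $x^*=-T^{-1/2}\sum_ja_j$ and
$$\varphi_0(x)=\max\Big\{\|x\|-2,\ \max_{j\le T}\big(\langle a_j,x\rangle-j\delta+2\rho\big)\Big\}.$$
Let $\varphi$ be $7/\rho$ times the convolution of $\varphi_0$ with a fixed smooth symmetric probability density supported in $(\delta/3)\mathbb B$. Then $\varphi$ is convex, $\varphi\ge7\varphi_0/\rho$, and $\varphi\le0$ on $x^*+\rho\mathbb B$.

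Let $\psi(x)=(1+\|x-x^*\|^2)^{1/2}$. Let $\zeta(t)=|t|$ for $|t|\ge1$ and $\zeta(t)=(1+t^2)/2$ otherwise. The function
$$H=\tfrac12\big(\varphi+\psi+\zeta(\varphi-\psi)\big)$$
is convex, since it is a convex, coordinatewise nondecreasing function of $(\varphi,\psi)$. Its gradient is bounded and Lipschitz, with constants independent of the $a_j$. It equals $\psi$ on $x^*+\rho\mathbb B$, so by convexity it exceeds $(1+\rho^2)^{1/2}$ outside that ball. Define
$$f(x)=\gamma H(x)-\frac{(\rho^2-\|x-x^*\|^2)_+^2}{16\rho^2}=\gamma H(x)-\frac{(1+\rho^2-H(x)^2)_+^2}{16\rho^2}.$$

The gradient of the subtracted term is $\frac12$-Lipschitz and has norm at most $\rho/4$. Thus $L=G=1$ is valid for a small $\gamma>0$ that does not depend on the $a_j$. The second expression writes $f$ as a function of $H\ge1$ with positive derivative, so $f$ is pseudoconvex.

Regard the output as a query in round $T$. In round $t$, choose $a_t$ orthogonal to $a_1,\dots,a_{t-1}$ and to the at most $mt$ points queried in rounds $1,\dots,t$. A point $x$ queried in round $t$ then has $\langle a_j,x\rangle=0$ for all $j\ge t$. It follows that
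$$\varphi_0(x)\ge\max\{\rho,\|x\|-2\}\ge\rho(\|x\|+3)/6,$$
and so $\varphi(x)>\|x\|+3\ge\psi(x)+1$. Hence $f=\gamma\varphi$ near $x$.

Within distance $\delta/2$ of $x$, the pieces of $\varphi_0$ with $j>t$ do not exceed piece $t$. The answers in round $t$ therefore depend only on $a_1,\dots,a_t$, and the construction is consistent.

The output $x$ has $\varphi(x)>0$, so it lies outside $x^*+\rho\mathbb B$. Consequently,
$$u_0(x)\ge f(x)-f(x^*)\ge\rho^2/16=1/(256T).$$

(b) Let $f(x)=\|x\|^2/6$, and let $\Omega$ be the standard simplex in $\mathbb R^{2T}$. Let $x_0$ and all oracle answers be vertices. They span a face with at most $T$ vertices. This face is itself a feasible set consistent with all answers, so the output must lie in it. Hence $u_0\ge1/(6T)-1/(12T)=1/(12T)$. ∎

## Conclusion

We determined the high-dimensional deterministic oracle complexity of problem (1) for a fixed number of smooth objectives that are pseudoconvex, and can be evaluated, on a known neighborhood of the feasible set. It is of order $1/\varepsilon$ both in evaluations and in linear minimizations, and one method attains both orders. In particular, passing from convex to pseudoconvex objectives does not change the order of the number of linear minimizations.

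The results concern oracle counts. The constants are large, and we make no claim about running time. We do not know whether the factor $\ln(2m)$ is necessary, or whether the same bounds hold without an upper estimate $\Gamma$ or with the nonsmooth terms of [10].
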